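# A Sharp Restricted Isometry Threshold for Polynomial-Time Sparse Estimation under the Randomised Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Accelerated iterative hard thresholding allows any sparse, cost-reducing computation to follow each thresholding step. We ask how far this freedom, or any other efficient method, can extend guarantees based on the restricted isometry property. Consider noiseless measurements of a $k$-sparse signal, and let $\kappa$ bound the ratio of the upper and lower restricted isometry constants of order $tk$, for a fixed integer $t\ge2$. The critical value is $\kappa^\star=(\sqrt t+\sqrt{t-1})^2+1$. For every $\kappa<\kappa^\star$, a polynomial-time algorithm attains a relative error bounded away from one. For every $\kappa>\kappa^\star$, assuming the randomised Exponential Time Hypothesis, no polynomial-time algorithm does so, although the signal is uniquely and stably determined. For $t=2$ the threshold is $\delta_{2k}=(7+4\sqrt2)/17\approx0.7445$. Under the same hypothesis, the condition $\kappa<\kappa^\star-1$ for exact recovery by $\ell_1$ minimisation is therefore optimal among all efficient algorithms up to an additive one.

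**Index Terms**

Compressed Sensing, Restricted Isometry Property, Iterative Hard Thresholding, Computational Complexity.

## 1. Introduction

In noiseless compressed sensing, a vector $\mathbf x\in\mathbb R^N$ with at most $k$ non-zero entries has to be found from $\mathbf\Phi\in\mathbb R^{M\times N}$ and

$$\mathbf y=\mathbf\Phi\mathbf x. \tag{1}$$

The restricted isometry constants of order $s$ are the best $\alpha_s$ and $\beta_s$ for which

$$\alpha_s\|\mathbf v\|_2^2\le\|\mathbf\Phi\mathbf v\|_2^2\le\beta_s\|\mathbf v\|_2^2 \tag{2}$$

for all $s$-sparse $\mathbf v$. After optimal scaling of $\mathbf\Phi$, the usual symmetric constant is $\delta_s=(\beta_s-\alpha_s)/(\beta_s+\alpha_s)$. Exhaustive search recovers $\mathbf x$ stably under any bound on $\beta_{2k}/\alpha_{2k}$. Known efficient methods need this ratio to be small.

Blumensath [1] showed that each step of Iterative Hard Thresholding (IHT) [2] may be followed by *any* computation that returns a $k$-sparse vector with no larger residual. With a suitable step-size, every such accelerated IHT (AIHT) method succeeds when $\beta_{2k}/\alpha_{2k}<1.5$. The extra computation can be a least squares solve [3], an over-relaxation [4], or something far more elaborate. The reach of the AIHT class is thus limited only by what can be computed efficiently, and it is natural to ask where this limit lies.

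The best known guarantees are for $\ell_1$ minimisation. Write

$$\omega_t=\sqrt{1-1/t},\qquad \kappa_t=(\sqrt t+\sqrt{t-1})^2=t(1+\omega_t)^2=\frac{1+\omega_t}{1-\omega_t}. \tag{3}$$

Concluding a line of work that includes [5], Cai and Zhang [6] proved exact recovery when $\delta_{tk}<\omega_t$, that is, when $\beta_{tk}/\alpha_{tk}<\kappa_t$. This is sharp for $\ell_1$ minimisation [6], [7] and for the LASSO [8]. These sharpness results say nothing about other algorithms.

Without assumptions on $\mathbf\Phi$, sparse approximation is intractable [9], [10]. Conditional lower bounds are also known for noisy regression with poorly conditioned designs [11], [12]. Closest to our work, Lin, Mirrokni and Woodruff [14] gave a conditional proof of a conjecture from [13]: for least squares with a general right-hand side, the sparsity of the output must grow almost linearly with the restricted condition number. It is also hard to *certify* (2) [15], but that is a different task from exploiting it. As far as we know, no earlier result shows that (1) is hard when $\delta_{2k}$ is bounded away from one, and none locates a threshold.

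Our main contribution is to locate the threshold for doing better than the estimate $\widehat{\mathbf x}=\mathbf 0$, that is, for guaranteeing

$$\|\mathbf x-\widehat{\mathbf x}\|_2\le(1-\eta)\|\mathbf x\|_2 \tag{4}$$

with some constant $\eta>0$. This is possible in polynomial time below $\kappa_t+1$ (Theorem 1). Under the randomised Exponential Time Hypothesis, it is impossible above $\kappa_t+1$ (Theorem 2). In particular, exact recovery is then impossible too.

The lower bound rests on the fact that the indicator of a subspace of half dimension and its Fourier transform are both sparse, as with the Dirac combs of [16]. We hide a single such subspace in an algebraic set. Inverse theorems from additive combinatorics, used much as in [17] and [18], then show that no other sparse vector behaves in this way. To hide the subspace we use the classical link between permutations and linear spaces on Fermat hypersurfaces. The idea of grouping variables and guessing the multiset of their values, so that only a permutation remains unknown, is from [19].

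## 2. Estimation below the threshold

Throughout, $t\ge2$ is a fixed integer and inputs are rational. Given $1\le\kappa<\kappa_t+1$, fix a rational $c\in(0,1)$ so small that

$$(1-c)\kappa_t>(\kappa-1)(1+c)^2+\kappa tc^2. \tag{5}$$

If $\mathbf y=\mathbf 0$, the algorithm returns $\mathbf 0$. Otherwise, let $R_0=\min\{\|\mathbf z\|_1:\mathbf\Phi\mathbf z=\mathbf y\}$ and $R_j=(1+c)^jR_0$, and compute

$$\mathbf z^j=\arg\min\{\|\mathbf z\|_2:\ \mathbf\Phi\mathbf z=\mathbf y,\ \|\mathbf z\|_1\le R_j\}. \tag{6}$$

Stop at the first $j$ with $\|\mathbf z^j\|_2<cR_j/(2\sqrt k)$ and return $\widehat{\mathbf x}=\mathbf z^{j-1}$.

Since $\|\mathbf z^j\|_2\le R_0$, the algorithm stops after $O(\log 2k)$ rounds. Each round is a convex quadratic program, which can be solved exactly in polynomial time [20].

**Theorem 1:** Let $\kappa<\kappa_t+1$. If $0<\beta_{tk}\le\kappa\alpha_{tk}$, $\mathbf x$ is $k$-sparse and $\mathbf y=\mathbf\Phi\mathbf x$, then the algorithm returns $\widehat{\mathbf x}$ with

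$$\|\mathbf x-\widehat{\mathbf x}\|_2^2\le(1-c^2/4)\|\mathbf x\|_2^2 .$$

*Proof:* Scale so that $\|\mathbf x\|_2=1$. We first show that

$$\mathbf\Phi\mathbf z=\mathbf y\ \text{ and }\ \|\mathbf z\|_1\le(1+c)\sqrt k\quad\Longrightarrow\quad\|\mathbf z\|_2>c. \tag{7}$$

Suppose instead that $\|\mathbf z\|_2\le c$. Put $R=\|\mathbf z\|_1$ and $\rho=R^2/k\le(1+c)^2$.

Following Maurey's empirical method [21], let $\boldsymbol\xi$ equal $R\,\mathrm{sign}(z_i)\mathbf e_i$ with probability $|z_i|/R$, and let $\boldsymbol\xi_s$ be the average of $s$ independent copies. Then $\boldsymbol\xi_s$ is $s$-sparse with mean $\mathbf z$. With $\sigma^2=\mathbb E\|\mathbf\Phi\boldsymbol\xi-\mathbf y\|_2^2$,

$$\mathbb E\|\boldsymbol\xi_s\|_2^2=\frac{R^2}{s}+\Big(1-\frac1s\Big)\|\mathbf z\|_2^2,\qquad \mathbb E\|\mathbf\Phi\boldsymbol\xi_s-\mathbf y\|_2^2=\frac{\sigma^2}{s}.$$

The upper bound in (2), applied to $\boldsymbol\xi_{tk}$, gives

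$$\|\mathbf y\|_2^2+\frac{\sigma^2}{tk}\le\beta_{tk}\Big(\frac\rho t+c^2\Big).$$

Now let $\lambda=\omega_t/(1+\omega_t)\le1/2$, so that $(1-\lambda)^2=t/\kappa_t$ and $\lambda^2/(t-1)=1/\kappa_t$. The vector $\mathbf v=\mathbf x-\lambda\boldsymbol\xi_{(t-1)k}$ is $tk$-sparse, and

$$\mathbb E\|\mathbf\Phi\mathbf v\|_2^2=\frac t{\kappa_t}\Big(\|\mathbf y\|_2^2+\frac{\sigma^2}{tk}\Big),\qquad \mathbb E\|\mathbf v\|_2^2\ge1-c+\frac\rho{\kappa_t}.$$

The lower bound in (2) therefore gives $(1-c)\kappa_t+\rho\le\kappa(\rho+tc^2)$. This contradicts (5) and proves (7).

By (7), the algorithm cannot stop while $R_j\le(1+c)\sqrt k$. As $R_0\le\|\mathbf x\|_1\le\sqrt k$, it stops at some $j\ge1$ with $R_{j-1}>\sqrt k$. Thus $\mathbf x$ is feasible in round $j-1$, and optimality of $\widehat{\mathbf x}$ gives $\langle\widehat{\mathbf x},\mathbf x-\widehat{\mathbf x}\rangle\ge0$. The stopping test failed in that round, so $\|\widehat{\mathbf x}\|_2\ge c/2$. Hence $\|\mathbf x-\widehat{\mathbf x}\|_2^2\le1-\|\widehat{\mathbf x}\|_2^2\le1-c^2/4$. ∎

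## 3. Hardness above the threshold

The randomised Exponential Time Hypothesis (ETH) states that, for some $\epsilon>0$, no bounded-error randomised algorithm decides 3-SAT on $n$ variables in time $O(2^{\epsilon n})$.

**Theorem 2:** Fix $\kappa>\kappa_t+1$ and $\eta\in(0,1)$, and assume the randomised ETH. Then no randomised algorithm with running time $N^{o(\log\log N/\log\log\log N)}$ can, given $(\mathbf\Phi,\mathbf y,k)$, achieve (4) with probability at least $2/3$ on every instance of (1) with $0<\beta_{tk}\le\kappa\alpha_{tk}$.

This holds even for instances in which $\mathbf x\in\{0,1\}^N$, $k\le2\sqrt N$, $M=O(k\log N)$, and all input entries have $O(\log N)$ bits.

For $t=2$ the threshold is $4+2\sqrt2\approx6.83$, whereas $\ell_1$ minimisation reaches $3+2\sqrt2\approx5.83$. Beyond the threshold, no AIHT method with polynomial-time steps can have a linear convergence guarantee of the kind proved in [1], unless the randomised ETH fails.

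The proof passes through the following notion.

**Definition:** Let $p>820$ be prime. A set $A\subseteq\mathbb F_p^{2m}$ *hides* an $m$-dimensional linear subspace $L$ if

1) $A$ is the common zero set of homogeneous polynomials of degree at most $820$, and
2) $L$ is the only linear subspace of dimension at least $m$ contained in $A$.

Sections 3.1 and 3.2 reduce satisfiability to finding a hidden subspace. Sections 3.3 and 3.4 turn a hidden subspace into an instance of (1), and Section 3.5 completes the proof.

We repeatedly use the Schwartz–Zippel lemma [22]: a non-zero polynomial of degree $d$ vanishes on at most a fraction $d/s$ of a product of finite sets, each with at least $s$ elements.

### 3.1. Power sums of linear forms

**Lemma 1:** Let $\ell_1,\dots,\ell_q$ be linear forms over a field of characteristic $p>820$. Let $\epsilon_i=\pm1$ be signs such that equal forms have equal signs. If $\sum_i\epsilon_i\ell_i^d$ is the zero polynomial for $d=801,\dots,820$, then the forms span a space of dimension at most $q/10$.

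*Proof:* First let $E$ be a set of non-zero, pairwise non-proportional forms with $\sum_{\ell\in E}c_\ell\ell^d=0$, where all $c_\ell\ne0$ and $801\le d\le820$. We claim that

$$\operatorname{rank}E\le|E|/400. \tag{8}$$

Suppose not, and choose $Z\subseteq E$ maximising $|Z|-400\operatorname{rank}Z$. Comparison with the empty set shows that $Z\neq E$. For every $X\subseteq E\setminus Z$, maximality gives

$$|X|\le400\big(\operatorname{rank}(X\cup Z)-\operatorname{rank}Z\big)\le400\operatorname{rank}X.$$

In particular, no element of $E\setminus Z$ lies in the span of $Z$.

The Rado–Horn theorem [23] says that a finite family of vectors is a union of $h$ disjoint independent sets if every subfamily $X$ has $|X|\le h\operatorname{rank}X$. So $E\setminus Z$ splits into 400 independent sets. Fix $\ell_0\in E\setminus Z$ and remove it from its set.

If one of these sets spans $\ell_0$, split off, as a singleton, an element with non-zero coefficient in the unique expansion of $\ell_0$. Neither resulting piece spans $\ell_0$. Including $Z$, we have now partitioned $E\setminus\{\ell_0\}$ into at most 801 parts, none of which spans $\ell_0$.

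For each part, choose a vector at which all its forms vanish and $\ell_0$ equals one. Repeat vectors as needed to obtain $v_1,\dots,v_d$. Since $d<p$, the identity can be polarised, giving

$$0=\sum_{\ell\in E}c_\ell\,\ell(v_1)\cdots\ell(v_d)=c_{\ell_0}.$$

This contradiction proves (8).

Now group the non-zero $\ell_i$ into classes of proportional forms. At most $q/20$ classes have more than 20 members. A smaller class, with members $a_i\ell$, contributes $\big(\sum_i\epsilon_ia_i^d\big)\ell^d$ to the $d$th identity. Each distinct value of $a_i$ occurs with a signed multiplicity that is non-zero modulo $p$. By the Vandermonde determinant, the contribution is non-zero for at least one of the 20 consecutive exponents.

Applying (8) once for each exponent bounds the total rank by $q/20+20q/400=q/10$. ∎

### 3.2. Hiding a satisfying assignment

**Lemma 2:** Fix $C$. Given a 3-CNF formula with $n$ variables and at most $Cn$ clauses, a randomised algorithm running in time $2^{o(n)}$ outputs a list of subsets of $\mathbb F_p^{2m}$, where

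$$p\to\infty,\qquad m\log p=\Theta(n\log\log n/\log n). \tag{9}$$

If the formula has exactly one satisfying assignment, then with probability $1-o(1)$ some set in the list hides a subspace. The assignment can be computed in time $2^{o(n)}$ from that subspace and the data defining the set.

*Proof:* **Preparation.** Take $n$ large. Let $b$ be minimal with $b2^b\ge n$, and put $r=2^b$ and $m=4r$. Choose a prime $p\in(b^5,2b^5]$, so that (9) holds. Add variables fixed by unit clauses until there are $rb$ variables. There are now at most $rb^2$ clauses. Write each with exactly three literals, allowing repetition.

Split the variables into $r$ blocks of size $b$. An assignment is then a sequence $\sigma_1,\dots,\sigma_r\in\{0,1\}^b$. Replace each variable by its negation independently with probability $1/2$, so that the satisfying assignment $\sigma^*$ is uniformly distributed.

The probability that $p$ blocks take the same value is at most $r\binom rpr^{-p}\le r/p!=o(1)$. Outside this event, there are tags $\tau_j\in\mathbb F_p$ for which the pairs $(\sigma_j^*,\tau_j)$ are distinct.

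For $\lambda\in\{0,1\}^b$, let $\bar\lambda\in\{0,1\}^r$ list the bits of $\lambda$, then their complements, then zeros. Each clause has blocks $j_1,j_2,j_3$ and a *pattern* $(c_1,c_2,c_3)\in\{1,\dots,2b\}^3$ such that it is violated exactly when

$$\bar\sigma_{j_1}(c_1)\,\bar\sigma_{j_2}(c_2)\,\bar\sigma_{j_3}(c_3)=1.$$

Divide the clauses into groups of size less than $p$, each with a common pattern. At most $8b^3+r/b^3$ groups are needed.

**The list.** The algorithm produces one set for each choice of

1) tags $\tau_1,\dots,\tau_r\in\mathbb F_p$;
2) $r$ distinct pairs $(\lambda_i,\mu_i)\in\{0,1\}^b\times\mathbb F_p$, listed in lexicographic order;
3) for each group $G$, a trilinear form $T_G$ on $(\mathbb F_p^{2b})^3$ whose coefficient at the pattern of $G$ is zero.

The number of choices is at most $p^r\binom{rp}{r}p^{64b^6+8r}=p^{O(r)}=2^{o(n)}$.

Write a point of $\mathbb F_p^{2m}$ as eight vectors $u^0,\dots,u^3,w^0,\dots,w^3\in\mathbb F_p^r$. Let $\zeta_0,\dots,\zeta_3$ be a basis of $\mathbb F_{p^4}$ over $\mathbb F_p$, and define

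$$P_j=\sum_{a=0}^3\zeta_au_j^a,\qquad P_i'=\zeta_0w_i^0+\sum_{a=1}^3\zeta_a\langle\bar\lambda_i,w^a\rangle .$$

The set $A$ consists of the solutions of

$$\sum_{j=1}^rP_j^d=\sum_{i=1}^r(P_i')^d,\qquad d=801,\dots,820, \tag{10}$$

$$\sum_j\tau_ju_j^0=\sum_i\mu_iw_i^0, \tag{11}$$

$$\sum_{\text{clauses in }G}u^1_{j_1}u^2_{j_2}u^3_{j_3}=T_G(w^1,w^2,w^3)\qquad\text{for every }G. \tag{12}$$

Here $T_G$ acts on the first $2b$ coordinates of each argument. Each equation in (10) amounts to four homogeneous equations over $\mathbb F_p$. The set $A$ can be listed in time $p^{O(r)}$.

**Large subspaces come from permutations.** For a permutation $\pi$, let

$$L_\pi=\{P_j=P'_{\pi(j)}\text{ for all }j\}.$$

This subspace is freely parametrised by $w^0,\dots,w^3$, so it has dimension $m$.

Let $U\subseteq A$ be a subspace of dimension at least $m$. In a basis of $U$, the restrictions of the $P_j$ and $P_i'$ are linear forms with coefficients in $\mathbb F_{p^4}$. Since $d<p$, they satisfy (10) as polynomial identities.

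Cancel equal forms on the two sides in pairs, and suppose that $e>0$ forms remain on each side. By Lemma 1, the remaining forms have rank at most $e/5$ over $\mathbb F_{p^4}$. Their simultaneous vanishing therefore imposes at most $4e/5$ linear conditions over $\mathbb F_p$.

Impose also $w^1=w^2=w^3=0$, and $w_i^0=0$ for the $r-e$ cancelled indices $i$. Then all $P_i'$ and all $P_j$ vanish, so the point is zero. Hence

$$\dim U\le4e/5+3r+(r-e)<m,$$

a contradiction. So all forms cancel, and $U=L_\pi$ for some $\pi$.

**The correct choice hides a subspace.** Choose tags that make the pairs $(\sigma^*_j,\tau_j)$ distinct, and let the $(\lambda_i,\mu_i)$ be these pairs. There is a unique $\pi^*$ with $(\lambda_{\pi^*(j)},\mu_{\pi^*(j)})=(\sigma_j^*,\tau_j)$ for all $j$.

On any $L_\pi$, the left side of (12) is a trilinear form in $w^1,w^2,w^3$. Its coefficient at the pattern of $G$ is, modulo $p$, the number of clauses of $G$ violated by the assignment $\sigma_j=\lambda_{\pi(j)}$. Let $T_G$ be the form obtained from $\pi^*$. This is an allowed choice, and with it $L_{\pi^*}\subseteq A$.

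Conversely, suppose that $L_\pi\subseteq A$. Every group has fewer than $p$ clauses, so (12) forces $(\lambda_{\pi(j)})_j$ to satisfy the formula. Thus $\lambda_{\pi(j)}=\sigma_j^*$. Equation (11) forces $\mu_{\pi(j)}=\tau_j$, and so $\pi=\pi^*$.

Finally, $\pi^*(j)$ is the only index $i$ for which $u_j^0=w_i^0$ throughout $L_{\pi^*}$. This recovers $\sigma^*$. ∎

### 3.3. Additive structure outside the hidden subspace

From now on, $A\subseteq V=\mathbb F_p^{2m}$ hides $L$, and $Q=p^m$. The symbol $o(1)$ refers to $p\to\infty$, uniformly in $m$ and $A$. The additive energy $\mathcal E(B)$ of a set $B\subseteq V$ is the number of solutions of $x_1+x_2=x_3+x_4$ in $B$.

We use the Balog–Szemerédi–Gowers theorem [24, Section 2.5] followed by the Green–Ruzsa theorem [25]. Together they state that for every $K_0$ there is a $K$, *independent of the ambient abelian group*, with the following property. If $\mathcal E(B)\ge|B|^3/K_0$, then some $B'\subseteq B$ with $|B'|\ge|B|/K$ is contained in a set

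$$\Big\{x_0+h+\sum_{i=1}^ea_ix_i:\ h\in H,\ a_i\in\{0,\dots,N_i-1\}\Big\}, \tag{13}$$

where $H$ is a subgroup, $e\le K$ and $|H|\prod_iN_i\le K|B'|$.

**Lemma 3:** Fix $C$. Every $B\subseteq A\setminus L$ with $|B|\le CQ$ has $\mathcal E(B)=o(1)\,Q^3$, uniformly in $B$.

*Proof:* Fix $\epsilon>0$ and suppose that $\mathcal E(B)\ge\epsilon Q^3$. Then $|B|\ge\epsilon^{1/3}Q$ and $\mathcal E(B)\ge\epsilon C^{-3}|B|^3$. We obtain (13) with $K$ depending only on $\epsilon$ and $C$. Here $H$ is a subspace, and we may assume that $N_i\le p$. Take $p>820K$.

For each point of $B'$, mark one parameter tuple $(h,a_1,\dots,a_e)$ that represents it. At least a fraction $1/K$ of all tuples are marked. Call $i$ short if $N_i\le820K$. Fix the short parameters so that the resulting slice still has a marked fraction of at least $1/K$. This slice represents at least

$$\frac{|B'|}{K(820K)^K}\ge c_0Q$$

distinct points of $B$, where $c_0>0$ depends only on $\epsilon$ and $C$.

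After choosing a basis of $H$, the slice is a product of subsets of $\mathbb F_p$, each with more than $820K$ elements. Every polynomial defining $A$ vanishes on its marked tuples. By Schwartz–Zippel, it vanishes identically as a polynomial in the remaining parameters. So $A$ contains an affine subspace $U_0$ with at least $c_0Q$ points of $B$.

By homogeneity, $A$ contains all scalar multiples of $U_0$. These cover at least a fraction $1-1/p$ of the linear span $U$ of $U_0$, so Schwartz–Zippel gives $U\subseteq A$.

If $p>1/c_0$, then $|U|>p^{m-1}$, and hence $U=L$. This is impossible, because $U$ meets $B$. ∎

### 3.4. The measurement matrix

Let $\mathcal P$ be the set of lines through the origin in $V$. Let $\mathcal A$, $\mathcal L$ and $\mathcal L^\perp$ be the sets of lines contained in $A$, $L$ and $L^\perp$. The last two have $\nu=(Q-1)/(p-1)$ elements each. Define

$$W_{YX}=\frac{p\,\mathbb 1[X\perp Y]-1}{Q},\qquad X,Y\in\mathcal P. \tag{14}$$

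For $\mathbf f\in\mathbb R^{\mathcal P}$, let $\tilde f$ be the function on $V$ that is zero at the origin and equals $f_X/\sqrt{p-1}$ on $X\setminus\{0\}$. This lift is an isometry. Let

$$\mathcal F\phi(y)=Q^{-1}\sum_x\phi(x)e^{2\pi i\langle x,y\rangle/p}$$

be the unitary Fourier transform. Summing over each line shows that $\mathcal F\tilde f$ agrees, away from the origin, with the lift of $\mathbf W\mathbf f$. In particular $\|\mathbf W\|\le1$.

A line outside $\mathcal L^\perp$ is orthogonal to exactly $(\nu-1)/p$ lines of $\mathcal L$. Therefore

$$\mathbf W\mathbf 1_{\mathcal L}=\mathbf 1_{\mathcal L^\perp}-Q^{-1}\mathbf 1. \tag{15}$$

Our signals are pairs $\mathbf v=(\mathbf f,\mathbf g)\in\mathbb R^{\mathcal A}\times\mathbb R^{\mathcal P}$, with $\mathbf f$ extended by zero outside $\mathcal A$. Put $k=2\nu$ and $\gamma=1/\lceil\sqrt{tk}\rceil$, and define

$$\mathbf\Phi\mathbf v=\Big(\mathbf g-\mathbf W\mathbf f,\ \gamma\sum_iv_i\Big),\qquad \mathbf x=(\mathbf 1_{\mathcal L},\mathbf 1_{\mathcal L^\perp}). \tag{16}$$

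By (15), $\mathbf y=\mathbf\Phi\mathbf x=(Q^{-1}\mathbf 1,\gamma k)$. Thus both $\mathbf\Phi$ and $\mathbf y$ can be written down *without knowing $L$*.

**Lemma 4:** The matrix in (16) has $\beta_{tk}\le2+o(1)$. For each fixed integer $s\ge t$, it has $\alpha_{sk}\ge1-\omega_s-o(1)$.

*Proof:* Let $\mathbf v=(\mathbf f,\mathbf g)$ be an $sk$-sparse unit vector, and write

$$S_1=\sum_{X\in\mathcal L}f_X,\qquad S_2=\sum_{Y\in\mathcal L^\perp}g_Y,\qquad S=\sum_iv_i .$$

We first show that, uniformly in $\mathbf v$,

$$\|\mathbf\Phi\mathbf v\|_2^2=1-\frac{2S_1S_2}{\nu}+\frac{S^2}{tk}+o(1). \tag{17}$$

Each of $\tilde f$ and $\tilde g$ is supported on at most $2sQ$ points. Hence $|\mathcal F\tilde f(0)|^2\le2s/Q$, and so $\|\mathbf W\mathbf f\|_2^2=\|\mathbf f\|_2^2+o(1)$. Also $\gamma^2S^2=S^2/(tk)+o(1)$. It remains to evaluate $\langle\mathbf g,\mathbf W\mathbf f\rangle$. Decompose $\mathbf f$ orthogonally as

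$$\mathbf f=\frac{S_1}{\nu}\mathbf 1_{\mathcal L}+\mathbf f_0+\mathbf f_1,$$

where $\mathbf f_0$ is supported on $\mathcal L$ and sums to zero, and $\mathbf f_1$ is supported on $\mathcal A\setminus\mathcal L$.

*The constant part.* By (15), it contributes $S_1S_2/\nu$, with an error of at most $\sqrt{2s}/Q$.

*The part $\mathbf f_0$.* The function $\mathcal F\tilde f_0$ is constant on cosets of $L^\perp$, is invariant under non-zero scalings, and vanishes on $L^\perp$. Each of its non-zero values is therefore taken at least $(p-1)Q$ times, so $\|\mathcal F\tilde f_0\|_\infty\le((p-1)Q)^{-1/2}$. It follows that

$$|\langle\mathbf g,\mathbf W\mathbf f_0\rangle|\le\sqrt{2s/(p-1)}.$$

*The part $\mathbf f_1$.* By Lemma 3, the support of $\tilde f_1$ has energy at most $\epsilon Q^3$, where $\epsilon=o(1)$. Write $\tilde f_1=\phi+\psi$, where $\phi$ contains the values of modulus greater than $\epsilon^{-1/6}Q^{-1/2}$. Then $\phi$ has at most $\epsilon^{1/3}Q$ non-zero values, and

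$$\|\phi*\phi\|_2^2\le\|\phi\|_1^2\|\phi\|_2^2\le\epsilon^{1/3}Q,\qquad \|\psi*\psi\|_2^2\le\|\psi\|_\infty^4\,\epsilon Q^3\le\epsilon^{1/3}Q.$$

The identity $\|\mathcal F\phi\|_4^4=Q^{-2}\|\phi*\phi\|_2^2$, applied to both pieces, gives $\|\mathcal F\tilde f_1\|_4\le2\epsilon^{1/12}Q^{-1/4}$. By Hölder's inequality,

$$|\langle\mathbf g,\mathbf W\mathbf f_1\rangle|\le\|\tilde g\|_{4/3}\|\mathcal F\tilde f_1\|_4\le2(2s)^{1/4}\epsilon^{1/12}=o(1).$$

This proves (17). Below, $\mathbf v'$ denotes the part of $\mathbf v$ outside the support of $\mathbf x$.

**Upper bound.** Take $s=t$. By (17), it suffices to show that $S^2/(tk)\le1+2S_1S_2/\nu$. If $S_1S_2\ge0$, this follows from Cauchy–Schwarz. Otherwise, let $\nu'\le\nu$ be the larger of the numbers of non-zero terms in $S_1$ and $S_2$. Then

$$1+\frac{2S_1S_2}{\nu}\ge\frac{S_1^2+S_2^2+2S_1S_2}{\nu'}+\|\mathbf v'\|_2^2\ge\frac{S^2}{\nu'+\|\mathbf v'\|_0}\ge\frac{S^2}{tk}.$$

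**Lower bound.** Put $S_0=S_1+S_2$ and $\omega=\omega_s$. Since $2S_1S_2/\nu\le S_0^2/k$ and $s\ge t$, it suffices to show that

$$\omega k+S^2/s\ge S_0^2. \tag{18}$$

Suppose that $\mathbf v$ has $\theta k$ non-zero entries on the support of $\mathbf x$. The case $\theta=0$ is trivial. For $0<\theta\le1$, Cauchy–Schwarz gives

$$k\ge\frac{S_0^2}{\theta}+\frac{(S-S_0)^2}{s-\theta}.$$

With $T=s(1+\omega)$, it also gives

$$\frac{\omega(S-S_0)^2}{s-\theta}+\frac{S^2}s\ge\frac{\omega S_0^2}{T-\theta}.$$

The left side of (18) is therefore at least $\omega TS_0^2/(\theta(T-\theta))$. As $T\ge2$ and $T(1-\omega)=1$, we have $\theta(T-\theta)\le T-1=\omega T$. This proves (18). ∎

In particular,

$$\frac{\beta_{tk}}{\alpha_{tk}}\le\frac2{1-\omega_t}+o(1)=\kappa_t+1+o(1). \tag{19}$$

### 3.5. Proof of Theorem 2

Suppose that an algorithm as in Theorem 2 exists. We first use it to find a hidden subspace when $p$ is large.

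**Compressing the instance.** Build (16). Here $N=|\mathcal A|+|\mathcal P|\ge\nu^2$, so $k\le2\sqrt N$. Multiply $\mathbf\Phi$ and $\mathbf y$ on the left by a random sign matrix with $M$ rows.

Fix $\epsilon>0$. After scaling, such a matrix preserves all norms on a given $tk$-dimensional subspace to within $1\pm\epsilon$, except with probability $e^{O(k)-\Omega(M)}$ [26]. Take a union bound over the images under $\mathbf\Phi$ of the $\binom N{tk}$ coordinate subspaces. By (19), for small $\epsilon$ and some $M=O(k\log N)$, the product has $\beta_{tk}\le\kappa\alpha_{tk}$ with probability at least $0.99$.

All entries have $O(\log N)$ bits. The assumed algorithm therefore returns $\widehat{\mathbf x}$ satisfying (4) with probability at least $0.66$.

**From a rough estimate to $L$.** Inequality (4) gives $\langle\mathbf x,\widehat{\mathbf x}\rangle\ge\eta k$ and $\|\widehat{\mathbf x}\|_2^2\le4k$. So the set $\{i:\widehat x_i\ge\eta/2\}$ has at most $16k/\eta^2$ elements. By Cauchy–Schwarz, it contains at least $\eta^2k/16$ elements of the support of $\mathbf x$. Hence either its first block contains $\eta^2\nu/16$ lines of $\mathcal L$, or its second block contains that many lines of $\mathcal L^\perp$. We try both possibilities.

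More generally, let $\mathcal T\subseteq\mathcal P$ have at most $C\nu$ elements and contain at least $c\nu$ lines of an $m$-dimensional subspace $U$, where $c,C>0$ are constants. For every line $Y\subseteq U^\perp$, (14) gives

$$(\mathbf W\mathbf 1_{\mathcal T})_Y\ge\frac{(pc-C)\nu}{Q}\ge c-\frac{C}{p-1}\ge\frac c2 .$$

Thus $\{Y:(\mathbf W\mathbf 1_{\mathcal T})_Y\ge c/2\}$ contains *every* line of $U^\perp$. Since $\|\mathbf W\|\le1$, this set has at most $4C\nu/c^2$ elements.

Applying this step twice yields supersets of both $\mathcal L$ and $\mathcal L^\perp$. We obtain at most $sk$ coordinates that contain the support of $\mathbf x$, where $s\ge t$ depends only on $\eta$ and $t$. By Lemma 4, the corresponding columns of the matrix in (16) are linearly independent. Solving the linear system on these columns gives $\mathbf x$, and hence $L$.

**Contradicting the hypothesis.** Calabro, Impagliazzo, Kabanets and Paturi [27] proved the following. If 3-SAT with at most one satisfying assignment can be solved in randomised time $O(2^{\epsilon n})$ for every $\epsilon>0$, then so can general 3-SAT. It therefore suffices to treat this restricted problem.

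Fix $\epsilon>0$. The sparsification lemma [28] rewrites the formula, in time $2^{\epsilon n}\mathrm{poly}(n)$, as a disjunction of at most $2^{\epsilon n}$ 3-CNF formulas with $O_\epsilon(n)$ clauses each. Each still has at most one satisfying assignment.

Apply Lemma 2 to each of these formulas, and run the procedure above on every listed set, with a time limit of $2^{\epsilon n}$ per run. Accept only if a satisfying assignment is found and verified.

By (9), $\log N=\Theta(n\log\log n/\log n)$, and so

$$N^{O(1)+o(\log\log N/\log\log\log N)}=2^{o(n)}.$$

For large $n$, the run on a set that hides the required subspace therefore finishes within its limit. A satisfiable formula is accepted with probability at least $1/2$, and an unsatisfiable formula is never accepted. The total time is $O(2^{3\epsilon n})$. As $\epsilon$ is arbitrary, the randomised ETH fails. ∎

## 4. Discussion and conclusion

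Under the randomised ETH, a bounded restricted isometry ratio is not enough for efficient compressed sensing. The ratio at which efficient algorithms stop being able to improve on the zero estimate is $\kappa_t+1$. The lower bound covers every polynomial-time choice of acceleration step, step-size rule, preconditioner or convex relaxation.

Allowing a larger output support does not remove the obstruction. Any $(t-1)k$-sparse $\widehat{\mathbf x}$ with $\|\mathbf y-\mathbf\Phi\widehat{\mathbf x}\|_2\le\|\mathbf y\|_2/(2\sqrt\kappa)$ satisfies (4) with $\eta=1/2$, so Theorem 2 applies to finding such a vector. Since $4t-3<\kappa_t<4t-2$, a large ratio $\kappa$ guarantees efficient recovery precisely when it holds at order about $\kappa k/4$, up to an additive $O(k)$.

Some questions remain open. We have not treated the endpoint $\kappa=\kappa_t+1$. Theorem 1 gives only a fixed reduction in error, so the threshold for *exact* recovery is located only within $[\kappa_t,\kappa_t+1]$. For $t=2$, this is the interval $0.7071\ldots\le\delta_{2k}\le0.7445\ldots$. Finally, Theorem 2 is asymptotic and concerns worst-case matrices, and its time bound is only slightly superpolynomial. It would be interesting to obtain the same threshold from $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

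## References

[1] T. Blumensath, "Accelerated iterative hard thresholding," *Signal Processing*, vol. 92, 2012.

[2] T. Blumensath and M. E. Davies, "Iterative hard thresholding for compressed sensing," *Appl. Comput. Harmon. Anal.*, vol. 27, 2009.

[3] S. Foucart, "Hard thresholding pursuit: an algorithm for compressive sensing," *SIAM J. Numer. Anal.*, vol. 49, 2011.

[4] K. Qiu and A. Dogandžić, "ECME thresholding methods for sparse signal reconstruction," arXiv:1004.4880.

[5] E. J. Candès, "The restricted isometry property and its implications for compressed sensing," *C. R. Math.*, vol. 346, 2008.

[6] T. T. Cai and A. Zhang, "Sparse representation of a polytope and recovery of sparse signals and low-rank matrices," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[7] M. E. Davies and R. Gribonval, "Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

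[8] R. Y. Zhang, "Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO," arXiv:2608.29018.

[9] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM J. Comput.*, vol. 24, 1995.

[10] D. Foster, H. Karloff and J. Thaler, "Variable selection is hard," in *Proc. COLT*, 2015.

[11] Y. Zhang, M. J. Wainwright and M. I. Jordan, "Lower bounds on the performance of polynomial-time algorithms for sparse linear regression," in *Proc. COLT*, 2014.

[12] A. Gupte, N. Vafa and V. Vaikuntanathan, "Sparse linear regression and lattice problems," in *Proc. TCC*, 2024.

[13] K. Axiotis and M. Sviridenko, "Sparse convex optimization via adaptively regularized hard thresholding," *J. Mach. Learn. Res.*, vol. 22, 2021.

[14] H. Lin, V. Mirrokni and D. P. Woodruff, "The condition-number barrier in sparse least squares," arXiv:2608.02588.

[15] A. M. Tillmann and M. E. Pfetsch, "The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

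[16] D. L. Donoho and P. B. Stark, "Uncertainty principles and signal recovery," *SIAM J. Appl. Math.*, vol. 49, 1989.

[17] A. Samorodnitsky, "Low-degree tests at large distances," in *Proc. STOC*, 2007.

[18] E. Ben-Sasson and N. Zewi, "From affine to two-source extractors via approximate duality," in *Proc. STOC*, 2011.

[19] M. Cygan, F. V. Fomin, A. Golovnev, A. S. Kulikov, I. Mihajlin, J. Pachocki and A. Socała, "Tight lower bounds on graph embedding problems," *J. ACM*, vol. 64, 2017.

[20] M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan, "The polynomial solvability of convex quadratic programming," *USSR Comput. Math. Math. Phys.*, vol. 20, 1980.

[21] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[22] J. T. Schwartz, "Fast probabilistic algorithms for verification of polynomial identities," *J. ACM*, vol. 27, 1980.

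[23] A. Horn, "A characterization of unions of linearly independent sets," *J. London Math. Soc.*, vol. 30, 1955.

[24] T. Tao and V. Vu, *Additive Combinatorics*. Cambridge University Press, 2006.

[25] B. Green and I. Z. Ruzsa, "Freiman's theorem in an arbitrary abelian group," *J. London Math. Soc.*, vol. 75, 2007.

[26] R. Baraniuk, M. Davenport, R. DeVore and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constr. Approx.*, vol. 28, 2008.

[27] C. Calabro, R. Impagliazzo, V. Kabanets and R. Paturi, "The complexity of Unique $k$-SAT: an isolation lemma for $k$-CNFs," *J. Comput. Syst. Sci.*, vol. 74, 2008.

[28] R. Impagliazzo, R. Paturi and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, 2001.
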